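\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\calV}{\mathcal V}
\newcommand{\calC}{\mathcal C}
\newcommand{\calS}{\mathcal S}
\newcommand{\Pe}{P_{\mathrm{edge}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[Smaller extended formulations for matroid polytopes]{Smaller extended formulations for matroid polytopes through containers and hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hitting number of a polytope is the least number of vertices needed to meet all of its facets. Aprile proved that the base polytope of a matroid with $n$ elements, rank $r$ and hitting number $h$ has an extended formulation of size $O(hnr)$. We lower this bound, for all matroids, to $O(hnr(\log\log r)^3/\log^2 r)$. Our construction also gives formulations of size $O(n^2(\log\log n)^3/\log^2 n)$ for edge polytopes of $n$-vertex graphs and for stable set polytopes of $n$-vertex bipartite graphs. For both, the previous bound was $O(n^2/\log n)$, which is the best that covers by complete bipartite graphs can give. The proof is a communication protocol that combines graph containers with perfect hashing.
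\end{abstract}

\maketitle

\noindent\textbf{Keywords:} extension complexity; matroid base polytope; hitting number; communication protocol; stable set polytope.

\section{Introduction}

Many polytopes of combinatorial optimization have too many facets to be handed to a linear programming solver, and yet are shadows of much simpler polyhedra. The classical example is the spanning tree polytope of a graph $(V,E)$. It can have exponentially many facets \cite{Edmonds}, but Wong \cite{Wong} and Martin \cite{Martin} described it with $O(|V||E|)$ inequalities by using additional variables.

An \emph{extended formulation} of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its \emph{size} is the number of inequalities, and the least possible size is the \emph{extension complexity} $\xc(P)$. Yannakakis \cite{Yannakakis} showed that $\xc(P)$ is the nonnegative rank of a slack matrix of $P$. Faenza, Fiorini, Grappe and Tiwary \cite{FFGT} recast this in terms of randomized communication protocols.

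Spanning tree polytopes are special cases of the base polytope $B(M)$ of a matroid $M$. In general $\xc(B(M))$ can be exponential \cite{Rothvoss}, so a useful bound for all matroids has to involve a further parameter. Aprile \cite{Aprile22} introduced the \emph{hitting number} $h(M)$, the least number of vertices of $B(M)$ that meet all of its nontrivial facets. He proved that every matroid with $n$ elements and rank $r$ satisfies
\begin{equation}\label{eq:old}
\xc(B(M))=O(h(M)\cdot n\cdot r).
\end{equation}

Much has since been learned about regular matroids, which motivated \eqref{eq:old}. Aprile \cite{Aprile26} reduced the $O(n^6)$ bound of \cite{AF} for this class to $O(nr)$, using Seymour's decomposition. Pokutta \cite{Pokutta} showed that maximal regular matroids can have exponential hitting number. Pelleriti and Pokutta \cite{PP} proved a lower bound of $\Omega(v^3/\log^7v)$ for the spanning tree polytope of $K_v$. The hitting number is less than $v$ in that case \cite{Aprile22}, so the factor $h(M)\cdot n$ in \eqref{eq:old} is needed there, up to logarithms. We are not aware of any improvement of \eqref{eq:old} for general matroids.

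Our main result (Theorem \ref{thm:main}) is such an improvement. It implies that
\begin{equation}\label{eq:new}
\xc(B(M))=O\left(h(M)\cdot n\cdot r\cdot\frac{(\log\log r)^3}{\log^2 r}\right)
\end{equation}
for every matroid of rank $r\geq 8$. When $r\geq\log^3n$, the logarithms of $r$ can be replaced by logarithms of $n$. The dependence on $h(M)$ remains linear.

The gain is polylogarithmic, and it takes us past the limit of the known technique. We show that the best possible factor in front of $h(M)$ is, up to an additive $O(n)$, the largest extension complexity of the edge polytope of a bipartite graph with sides of sizes $n-r$ and $r$ (Proposition \ref{prop:equiv}). Fiorini, Kaibel, Pashkovich and Theis \cite{FKPT} proved the bound $O(n^2/\log n)$ for edge polytopes. Aprile, Faenza, Fiorini, Huynh and Macchia \cite{AFFHM} deduced the same bound for stable set polytopes of bipartite graphs. Both results rest on covering the edges by complete bipartite graphs, and some graphs need $\Omega(n^2/\log n)$ vertices in total in any such cover \cite{CES,Tuza}. That method therefore saves one logarithm and no more. We improve both results by almost another logarithm (Corollary \ref{cor:graphs}).

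The proof starts from the basis exchange argument of \cite{Aprile22}, which leads to a game on a bipartite graph: Alice holds a set $T$ of vertices on one side, and Bob holds an edge. We split the graph into a sparse remainder and pieces in which every $T$ is either small or adjacent to almost all of the other side. A table lookup handles the first case, and hashing handles the second.

Each of these tools has a history. Table lookup is the method of the Four Russians \cite{ADKF}. Removing large, nearly empty submatrices until only sparse inputs remain is familiar from the disjointness protocol of Babai, Frankl and Simon \cite{BFS} and from Boolean matrix multiplication \cite{BW,Chan}. Our containers follow Kleitman and Winston \cite{KW}. Perfect hashing was used for extended formulations in \cite{KPT}, and in a way closer to ours for secret sharing in \cite{ABNP,BF}.

Section \ref{sec:prelim} fixes notation and explains how we measure protocols. Section \ref{sec:proof} contains the proof. Section \ref{sec:appl} treats transversal matroids and some other polytopes, and Section \ref{sec:open} lists open questions.

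\section{Preliminaries}\label{sec:prelim}

Our matroid terminology is that of \cite{Oxley}. We write $\log$ for the logarithm to base $2$. For a statement $A$, the symbol $[A]$ is $1$ if $A$ holds and $0$ otherwise.

Let $M$ be a matroid on $E$ with rank function $\rk$. Its \emph{base polytope} $B(M)$ is the convex hull of the incidence vectors $\chi^B$ of its bases. By \cite{Edmonds},
\[
B(M)=\{x\in[0,1]^E : x(E)=\rk(E),\ x(F)\leq\rk(F)\text{ for all }F\subseteq E\},
\]
where $x(F)=\sum_{e\in F}x_e$. Call a facet \emph{trivial} if it is defined by a bound $x_e\geq0$ or $x_e\leq1$. A \emph{hitting family} is a nonempty family $\calV$ of bases such that every nontrivial facet contains $\chi^B$ for some $B\in\calV$. We let $h(M)$ be the least size of a hitting family. In \cite{Aprile22} the facets $x_e\leq1$ have to be hit as well. This can only increase the parameter, so our upper bounds hold with either definition.

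Let $G$ be a bipartite graph with sides $(I,J)$, in this order. We write its edges as $ij$ with $i\in I$ and $j\in J$, and we write $N(X)$ or $N_G(X)$ for the set of neighbours of a vertex set $X$. The \emph{edge polytope} $\Pe(G)$ of any graph is the convex hull of the vectors $\chi^{\{u,v\}}$ over its edges $uv$. In the bipartite case, the max-flow min-cut theorem shows that it is described by
\begin{equation}\label{eq:hall}
x\geq0,\qquad x(I)=x(J)=1,\qquad x(T)\leq x(N(T))\quad\text{for all }T\subseteq J.
\end{equation}
The \emph{Hall matrix} $H_G$ records the slacks of the last inequalities. It has a row for each $T\subseteq J$, a column for each edge $ij$, and entries
\[
H_G(T,ij)=[i\in N(T)]-[j\in T]\geq0 .
\]

\subsection{Randomized protocols}\label{sec:prot}

Let $W$ be a nonnegative matrix. Alice is given a row and Bob a column. They exchange messages and then output a nonnegative number whose expectation must be the corresponding entry of $W$. By \cite{FFGT}, the number of bits they need is, up to rounding, the logarithm of the \emph{nonnegative rank} of $W$. This is the least number of nonnegative rank-one matrices with sum $W$.

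Our protocols have branches of very different sizes. We therefore work with the nonnegative rank itself, which we call the \emph{cost} of $W$. Repeating or deleting rows and columns does not increase the cost. We use three further rules, all immediate from the definition.
\begin{enumerate}[(a)]
\item The cost of a sum of nonnegative matrices is at most the sum of their costs.
\item If the rows (or the columns) are partitioned into classes, the cost is at most the sum of the costs of the resulting submatrices. We say that Alice (or Bob) \emph{announces} the class.
\item A matrix with at most $s$ distinct nonzero rows, or at most $s$ distinct nonzero columns, has cost at most $s$.
\end{enumerate}
We denote the cost of $H_G$ by $\rho(G)$. By (c), it is at most the number of edges of $G$. The link with extended formulations is the following form of the factorization theorem.

\begin{thm}[\cite{Yannakakis,FFGT}]\label{thm:yann}
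Let $P=\{x\in[0,1]^d: Ax\leq b,\ A'x=b'\}$ be nonempty. Let $s$ be the cost of the matrix whose columns are the vectors $b-Av$, for the vertices $v$ of $P$. Then $s-1\leq\xc(P)\leq s+2d$.
\end{thm}

For the upper bound, one factors the matrix as $UV$ with $U,V\geq 0$ and inner dimension $s$, and replaces $Ax\leq b$ by $Ax+Uy=b$, $y\geq0$.

\section{Proof}\label{sec:proof}

We first pass from matroids to Hall matrices. The \emph{exchange graph} $G_B$ of a basis $B$ has sides $(E\setminus B,\,B)$, and $ij$ is an edge if $(B\setminus\{j\})\cup\{i\}$ is a basis.

\begin{lem}[{\cite{Brualdi}, \cite[Corollary 39.12a]{Schrijver}}]\label{lem:brualdi}
For any two bases $B$ and $B'$, the graph $G_B$ contains a perfect matching between $B'\setminus B$ and $B\setminus B'$.
\end{lem}

The next lemma is the protocol of \cite{Aprile22}, stopped just before Bob sends an edge of this matching.

\begin{lem}\label{lem:reduction}
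If $\calV$ is a hitting family of a matroid $M$ with $n$ elements, then
\[
\xc(B(M))\leq 2n+\sum_{B\in\calV}\bigl(\rho(G_B)+n\bigr).
\]
\end{lem}
\begin{proof}
Alice holds a set $F$ whose rank inequality defines a nontrivial facet, and Bob holds a basis $B'$. Alice announces a basis $B\in\calV$ with $|B\cap F|=\rk(F)$. Put $T=B\setminus F$ and take neighbourhoods in $G_B$. No element $i\in N(T)$ lies in $F$, since otherwise exchanging $i$ with a neighbour in $T$ would give a basis with $\rk(F)+1$ elements in $F$.

Let $\mu$ be a matching as in Lemma \ref{lem:brualdi}, chosen in terms of $B$ and $B'$ only. Then
\begin{align*}
\rk(F)-|B'\cap F|&=\sum_{ij\in\mu}\bigl([j\in F]-[i\in F]\bigr)\\
&=\sum_{ij\in\mu}H_{G_B}(T,ij)+\sum_{i\in B'\setminus B}\bigl([i\notin F]-[i\in N(T)]\bigr).
\end{align*}
Take a nonnegative factorization $H_{G_B}(T,ij)=\sum_\ell a_\ell(T)b_\ell(ij)$ with $\rho(G_B)$ terms. The first sum in the last line equals $\sum_\ell a_\ell(T)\sum_{ij\in\mu}b_\ell(ij)$, so it has cost at most $\rho(G_B)$. The second is a sum over $i\in E\setminus B$ of $[i\in B']$ times a nonnegative function of $F$, so it has cost at most $n$. Now apply Theorem \ref{thm:yann}, with $A'x=b'$ describing the affine hull of $B(M)$.
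\end{proof}

It remains to bound $\rho(G)$. Until Theorem \ref{thm:main}, $G$ denotes a bipartite graph with sides $(I,J)$. We begin by showing that $G$ can be treated in pieces, and that sparse pieces are cheap.

\begin{lem}\label{lem:split}
Let $G_1,\dots,G_s$ be subgraphs covering the edges of $G$, where $G_a$ has sides $(I_a,J_a)$ with $I_a\subseteq I$ and $J_a\subseteq J$. Then $\rho(G)\leq\sum_a(\rho(G_a)+|I_a|)$.
\end{lem}
\begin{proof}
Bob announces an index $a$ such that $G_a$ contains his edge $ij$. With $T_a=T\cap J_a$, we have
\[
H_G(T,ij)=H_{G_a}(T_a,ij)+\bigl([i\in N_G(T)]-[i\in N_{G_a}(T_a)]\bigr).
\]
The second term is nonnegative and depends on Bob's edge only through $i\in I_a$.
\end{proof}

\begin{lem}\label{lem:sparse}
If all vertices of $I$ have degree at most $d$, then $\rho(G)\leq|I|\lceil d/k\rceil+|J|^k$ for every positive integer $k$.
\end{lem}
\begin{proof}
For each $i\in I$, partition $N(i)$ into at most $\lceil d/k\rceil$ sets of size at most $k$. For an edge $ij$, let $Q$ be the part of $N(i)$ containing $j$. Then
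\[
H_G(T,ij)=\bigl([i\in N(T)]-[Q\cap T\neq\emptyset]\bigr)+\bigl([Q\cap T\neq\emptyset]-[j\in T]\bigr),
\]
and both terms are nonnegative. The first depends on the edge only through $(i,Q)$, which takes at most $|I|\lceil d/k\rceil$ values. The second depends on it only through $(j,Q)$. This pair takes at most $|J|^k$ values, since $Q$ can be listed, with repetitions, as a $k$-tuple starting with $j$.
\end{proof}

We next give two protocols for restricted inputs of Alice. Both need a partition that spreads out a given family of sets.

\begin{lem}\label{lem:partition}
Let $t$ and $q\leq2^t$ be positive integers. Given at most $2^t$ subsets of a finite set $X$, each of size at most $qt$, there is a partition of $X$ into $q$ possibly empty parts such that each part meets each given subset in fewer than $6t$ elements.
\end{lem}
\begin{proof}
Assign the elements to the parts independently and uniformly at random. A fixed part receives at least $6t$ elements of a fixed subset with probability at most
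\[
\binom{qt}{6t}q^{-6t}\leq(e/6)^{6t}<2^{-6t}.
\]
There are at most $2^{2t}$ choices of a part and a subset, so a union bound applies.
\end{proof}

The first protocol applies when $T$ lies in one of a few small sets.

\begin{lem}\label{lem:table}
Let $t$ and $q\leq2^t$ be positive integers. Let $\calC$ be a family of at most $2^t$ subsets of $J$, each of size at most $qt$. The submatrix of $H_G$ formed by the rows $T$ that are contained in a member of $\calC$ has cost at most $q(|I|+2^{7t})$.
\end{lem}
\begin{proof}
Partition $J$ by applying Lemma \ref{lem:partition} to $\calC$. Bob announces the part $Q$ containing $j$. With $Y=T\cap Q$, we have
\[
H_G(T,ij)=\bigl([i\in N(T)]-[i\in N(Y)]\bigr)+H_G(Y,ij).
\]
The first term is nonnegative and depends on the edge only through $i$, so it has cost at most $|I|$. The second depends on $T$ only through $Y$. Since $Y\subseteq C\cap Q$ for some $C\in\calC$, there are at most $2^t\cdot2^{6t}$ possibilities for $Y$.
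\end{proof}

The second protocol applies when $I\setminus N(T)$ lies in one of a few small sets.

\begin{lem}\label{lem:hash}
Let $u$ and $q\leq2^u$ be positive integers. Let $\calS$ be a family of at most $2^u$ subsets of $I$, each of size at most $qu$. The submatrix of $H_G$ formed by the rows $T$ for which $I\setminus N(T)$ is contained in a member of $\calS$ has cost at most $u(|I|+36qu^2|J|)$.
\end{lem}
\begin{proof}
Partition $I$ into $I_1,\dots,I_q$ by applying Lemma \ref{lem:partition} to $\calS$. Fix a part $I_a$. For $S\in\calS$, a uniformly random colouring of $I_a$ with $36u^2$ colours fails to be injective on $S\cap I_a$ with probability at most $\binom{6u}{2}/(36u^2)<1/2$. Hence $u$ independent colourings all fail with probability less than $2^{-u}$. By a union bound, we can fix $u$ colourings of $I_a$ such that, for every $S\in\calS$, one of them is injective on $S\cap I_a$.

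Bob announces the part $I_a$ containing $i$. Alice announces one of its $u$ colourings that is injective on $I_a\setminus N(T)$. Bob then announces the colour class $K\subseteq I_a$ containing $i$. The set $Z=K\setminus N(T)$ has at most one element, and $[i\in N(T)]=1-[i\in Z]$. Therefore
\[
H_G(T,ij)=\bigl(1-[j\in T]-[j\in N(Z)]\bigr)+\bigl([j\in N(Z)]-[i\in Z]\bigr).
\]
The first term is nonnegative because no edge joins $Z$ to $T$. It depends on Bob's edge only through $j$, so it has cost at most $|J|$. The second term is nonnegative because $ij$ is an edge. It depends on $T$ only through $Z$ and vanishes when $Z$ is empty, so it has cost at most $|K|$. Summing $|J|+|K|$ over all parts, colourings and colour classes gives the bound.
\end{proof}

We now identify graphs in which every input of Alice is of one of these two kinds. Let $k\geq32$ be a power of two, and set
\[
t=4k\log k,\qquad \eps=k^{-8},\qquad p=\frac{8\ln k}{k}<1 .
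\]
Thus $2^t=k^{4k}$, $\eps^k=2^{-2t}$ and $(1-p)^k\leq\eps$. A \emph{thin pair} of $G$ is a pair of sets $S\subseteq I$ and $T\subseteq J$ such that $|S|\geq\eps|I|$, $|T|\geq k^2$, and every vertex of $S$ has at most $2p|T|$ neighbours in $T$. All constants hidden in the $O$-notation below are absolute.

\begin{lem}\label{lem:container}
Suppose that $|J|\leq k^3$, that $2^{7t}\leq|I|\leq2^{9t}$, and that $G$ has no thin pair. Then $\rho(G)=O(|I|\,k\log k)$.
\end{lem}
\begin{proof}
For each $X\subseteq J$ with $|X|\leq k$, define
\[
S_X=I\setminus N(X),\qquad C_X=\{j\in J:|N(j)\cap S_X|\leq p|S_X|\}.
\]
If $|S_X|<2\eps|I|$, put $S_X$ into a family $\calS$. Otherwise put $C_X$ into a family $\calC$. Each family has at most $(k^3+1)^k\leq2^t$ members.

Every member of $\calC$ has fewer than $k^2$ elements. Indeed, suppose that $|S_X|\geq2\eps|I|$. There are at most $p|S_X||C_X|$ edges between $S_X$ and $C_X$, so at least half of the vertices of $S_X$ have at most $2p|C_X|$ neighbours in $C_X$. If $|C_X|\geq k^2$, these vertices form a thin pair with $C_X$, a contradiction.

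We claim that, for every $T\subseteq J$, either $T$ lies in a member of $\calC$ or $I\setminus N(T)$ lies in a member of $\calS$. Start with $X=\emptyset$. While $|X|<k$ and $T\not\subseteq C_X$, add an element of $T\setminus C_X$ to $X$. This element is new, as $X\subseteq C_X$, and adding it multiplies $|S_X|$ by at most $1-p$. Consider the final set $X\subseteq T$. If $|S_X|<2\eps|I|$, then $I\setminus N(T)\subseteq S_X\in\calS$. Otherwise $|X|<k$, because $(1-p)^k\leq\eps$, and so $T\subseteq C_X\in\calC$. This proves the claim.

Alice announces which case holds. In the first case we apply Lemma \ref{lem:table} with $q=k$, which is allowed since $k^2\leq kt$. The cost is at most
\[
k(|I|+2^{7t})\leq2k|I|.
\]
In the second case we apply Lemma \ref{lem:hash} with $u=9t$ and $q=\lceil\eps|I|\rceil$. This is allowed since $q\leq|I|\leq2^u$ and $2\eps|I|\leq qu$. As $\eps|I|\geq1$, we have $q\leq2\eps|I|$. Recalling that $u=36k\log k$, we find that the cost is at most
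\[
u|I|\bigl(1+72\,\eps u^2k^3\bigr)=u|I|\bigl(1+72\,u^2k^{-5}\bigr)=O(|I|\,k\log k).\qedhere
\]
\end{proof}

Thin pairs can be removed at the price of a sparse remainder.

\begin{lem}\label{lem:narrow}
If $|J|\leq k^3$, then $\rho(G)=O(|I|\,k\log k+k^{40k})$.
\end{lem}
\begin{proof}
Initially all vertices of $I$ are \emph{unassigned}. As long as at least $2^{9t}$ are unassigned, we perform the following round. Let $I'$ consist of exactly $2^{9t}$ unassigned vertices, and let $J'=J$. While the induced subgraph $G[I',J']$ has a thin pair $(S,T)$, replace $I'$ by $S$ and $J'$ by $J'\setminus T$. When no thin pair is left, call $G[I',J']$ a \emph{piece} and declare the vertices of the final set $I'$ assigned.

Each replacement removes at least $k^2$ vertices from $J'$, so a round has at most $k$ replacements. Each of them keeps at least an $\eps$-fraction of $I'$. Hence every piece has $|I'|\geq\eps^k2^{9t}=2^{7t}$, and Lemma \ref{lem:container} applies to it. Moreover, a vertex of the final set $I'$ belongs to every set $S$ used in the round, and the corresponding sets $T$ partition $J\setminus J'$. Such a vertex therefore has at most $2pk^3=16k^2\ln k$ neighbours outside $J'$.

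After the last round, the edges of $G$ are covered by the following subgraphs.
\begin{enumerate}[(i)]
\item The pieces. Their sets $I'$ are disjoint, so by Lemma \ref{lem:container} their values of $\rho$ add up to $O(|I|\,k\log k)$.
\item The graph of all other edges at assigned vertices. By Lemma \ref{lem:sparse}, it has $\rho\leq|I|\lceil16k\ln k\rceil+k^{3k}$.
\item The graph of all edges at unassigned vertices. It has at most $2^{9t}k^3\leq k^{40k}$ edges.
\end{enumerate}
Combining these bounds by Lemma \ref{lem:split} adds at most $3|I|$.
\end{proof}

\begin{thm}\label{thm:hall}
Let $n\geq r\geq8$ and $\lambda=\min\{\log n,\,r^{1/3}\}$. If $|I|\leq n$ and $|J|\leq r$, then
\[
\rho(G)=O\left(n\cdot r\cdot\frac{\log^3\lambda}{\lambda^2}\right).
\]
\end{thm}
\begin{proof}
Note that $\lambda\geq2$. If $\lambda/(40\log\lambda)<32$, then $\lambda$ is bounded and the estimate $\rho(G)\leq nr$ suffices. Otherwise let $k\geq 32$ be the largest power of two that is at most $\lambda/(40\log\lambda)$. Then $k^3\leq r$. Also $40k\log k\leq\lambda\leq\log n$, so $k^{40k}\leq n$.

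Partition $J$ into at most $2r/k^3$ sets $J_a$ of size at most $k^3$. By Lemma \ref{lem:narrow}, each graph $G[I,J_a]$ has $\rho=O(nk\log k)$. Lemma \ref{lem:split} now gives $\rho(G)=O(nr\log k/k^2)$. The bound follows, since $\lambda/(80\log\lambda)<k\leq\lambda$.
\end{proof}

Our main result follows by applying this to the exchange graphs.

\begin{thm}\label{thm:main}
Let $M$ be a matroid with $n$ elements and rank $r\geq8$, and let $\lambda=\min\{\log n,\,r^{1/3}\}$. Then
\[
\xc(B(M))=O\left(h(M)\cdot n\cdot r\cdot\frac{\log^3\lambda}{\lambda^2}\right).
\]
In particular \eqref{eq:new} holds, and if $r\geq\log^3n$ then
\[
\xc(B(M))=O\left(h(M)\cdot n\cdot r\cdot\frac{(\log\log n)^3}{\log^2n}\right).
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:reduction} to a hitting family of size $h(M)$, and bound each $\rho(G_B)$ by Theorem \ref{thm:hall}. The terms linear in $n$ are absorbed because $\lambda^2\leq r$. If $r\geq\log^3n$, then $\lambda=\log n$. For \eqref{eq:new}, observe that $\lambda\geq\log r$ for all large $r$, and that $\log^3x/x^2$ is decreasing for $x\geq5$.
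\end{proof}

\section{Transversal matroids and other polytopes}\label{sec:appl}

The case $h(M)=1$ of Theorem \ref{thm:main} already involves all bipartite graphs. Given $G$ with sides $(I,J)$, let $M_G$ be the transversal matroid on $E=I\cup J$ presented by the sets $\{j\}\cup N(j)$, for $j\in J$. The set $J$ is a basis of $M_G$. For $U\subseteq J$, put $F_U=U\cup\{i\in I:N(i)\subseteq U\}$. By K\H{o}nig's theorem,
\[
\rk(F)=\min_{U\subseteq J}\bigl(|U|+|F\setminus F_U|\bigr)
\]
for all $F\subseteq E$. Hence
\begin{equation}\label{eq:trans}
B(M_G)=\{x\in[0,1]^E: x(E)=|J|,\ x(F_U)\leq|U|\text{ for all }U\subseteq J\}.
\end{equation}
All the inequalities $x(F_U)\leq|U|$ are tight at $\chi^J$, so $h(M_G)=1$.

\begin{cor}\label{cor:trans}
Every transversal matroid $M$ with $n$ elements and rank $r\geq8$ satisfies $\xc(B(M))=O(nr(\log\log r)^3/\log^2r)$.
\end{cor}
\begin{proof}
The matroid $M$ has a presentation by exactly $r$ sets \cite{Oxley}. It is therefore the restriction to $I$ of some $M_G$ with $|I|=n$ and $|J|=r$. Then $B(M)$ is the face $x(J)=0$ of $B(M_G)$, and $M_G$ has at most $2n$ elements. Apply Theorem \ref{thm:main}.
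\end{proof}

The matroids $M_G$ also show that our reduction to graphs loses essentially nothing in the worst case. For $1\leq r<n$, let $\eta(n,r)$ be the largest value of $\xc(\Pe(G))$ over bipartite graphs with sides of sizes $n-r$ and $r$ and at least one edge.

\begin{prop}\label{prop:equiv}
With the maximum taken over all matroids with $n$ elements and rank $r$,
\[
\eta(n,r)\leq\max_M\frac{\xc(B(M))}{h(M)}\leq\eta(n,r)+3n+1 .
\]
\end{prop}
\begin{proof}
By \eqref{eq:hall} and Theorem \ref{thm:yann}, every exchange graph has $\rho(G_B)\leq\eta(n,r)+1$. Lemma \ref{lem:reduction} then gives the upper bound.

For the lower bound, intersect \eqref{eq:trans} with the hyperplane $x(I)=1$. Substitute $y_i=x_i$ for $i\in I$ and $y_j=1-x_j$ for $j\in J$. The system becomes $y\geq0$, $y(I)=y(J)=1$, and $y(\{i:N(i)\subseteq U\})\leq y(U)$ for all $U\subseteq J$. This is equivalent to \eqref{eq:hall} with the two sides exchanged. Hence $\xc(\Pe(G))\leq\xc(B(M_G))$, while $h(M_G)=1$.
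\end{proof}

The first two parts of the next corollary improve the $O(n^2/\log n)$ bounds of \cite[Lemma 3.4]{FKPT} and \cite[Theorem 1]{AFFHM}.

\begin{cor}\label{cor:graphs}
For $n\geq 8$, the following polytopes have extension complexity $O(n^2(\log\log n)^3/\log^2n)$:
\begin{enumerate}[(i)]
\item the edge polytope of a graph with $n$ vertices;
\item the stable set polytope of a bipartite graph with $n$ vertices;
\item the order polytope of a poset with $n$ elements.
\end{enumerate}
\end{cor}
\begin{proof}
We use Theorem \ref{thm:hall} with $r=n$, together with Theorem \ref{thm:yann}.

(i) For bipartite graphs this follows from \eqref{eq:hall}. The edge polytope of any graph is a linear image of the edge polytope of its bipartite double cover.

(ii) The polytope is described by $0\leq x\leq1$ and $x_i+x_j\leq1$ for all edges $ij$. Let $X$ be a stable set and $T=X\cap J$. The slack of the inequality of $ij$ at $\chi^X$ is
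\[
1-[i\in X]-[j\in X]=H_G(T,ij)+\bigl(1-[i\in X]-[i\in N(T)]\bigr).
\]
The last term is nonnegative and depends on the edge only through $i$. So the slack matrix has cost at most $\rho(G)+n$.

(iii) The order polytope is $\{x\in[0,1]^n: x_a\leq x_b\text{ whenever }a\prec b\}$. It is the section, by the equations $y_b=1-x_b$, of the bipartite stable set polytope $\{(x,y)\in[0,1]^{2n}:x_a+y_b\leq1\text{ whenever }a\prec b\}$.
\end{proof}

Finally, a version of Theorem \ref{thm:main} holds for polytopes with similar edge directions, such as polymatroids and generalized permutohedra. Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$, where $n\geq 8$.

\begin{cor}\label{cor:general}
Let $P\subseteq\R^n$ be a polytope each of whose edges is parallel to some $e_a$ or $e_a\pm e_b$. If a nonempty set $\calV$ of vertices meets every facet of $P$, then $\xc(P)=O(|\calV|\,n^2(\log\log n)^3/\log^2n)$.
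\end{cor}
\begin{proof}
The polytope $P$ is the intersection of the sets $v+\cone(P-v)$ over $v\in\calV$, so it suffices to bound the size of a formulation of each $\cone(P-v)$. This cone is generated by the edge directions at $v$, and each of these is a positive multiple of a sum of two vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. It is therefore a linear image of the cone generated by $\Pe(G)$, for a bipartite graph $G$ with $2n+1$ vertices on each side. Factor $H_G=UV$ with $U,V\geq0$ and inner dimension $\rho(G)$. By \eqref{eq:hall}, the latter cone is the projection of the system
\[
x,y\geq0,\qquad x(I)=x(J),\qquad x(N(T))-x(T)=(Uy)_T\quad\text{for all }T\subseteq J.
\]
This system has $\rho(G)+4n+2$ inequalities, and Theorem \ref{thm:hall} applies.
\end{proof}

\section{Open questions}\label{sec:open}

We do not know whether the exponent $2$ of the logarithm in \eqref{eq:new} is optimal. By Proposition \ref{prop:equiv}, this is a question about bipartite graphs alone. Our proof gains one factor of about $k$ because the sets in $\calC$ have size below $k^2$ in a ground set of size $k^3$. It gains another because about $k$ elements can be looked up at once. It makes no further use of the fact that the graph between $S_X$ and $C_X$ is sparse. Can this give a third logarithm? Is $\eta(2n,n)=O(n^2/\log^cn)$ for every constant $c$?

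The dependence on the hitting number is a separate matter. Both \cite{Aprile22} and Lemma \ref{lem:reduction} treat the members of a hitting family one at a time, and it may be possible to share inequalities between them when $h(M)$ is much larger than $n$. Is there a constant $\delta>0$ such that $\xc(B(M))\leq h(M)^{1-\delta}\,n^{O(1)}$ for all matroids?

\begin{thebibliography}{99}

\bibitem{ABNP} B.~Applebaum, A.~Beimel, O.~Nir, and N.~Peter. Better secret sharing via robust conditional disclosure of secrets. In \emph{Proc. STOC}, 2020.

\bibitem{Aprile22} M.~Aprile. Extended formulations for matroid polytopes through randomized protocols. \emph{Oper. Res. Lett.}, 50, 2022. arXiv:2106.12453.

\bibitem{Aprile26} M.~Aprile. Near-optimal extended formulations for regular matroids. arXiv:2612.23855, 2026.

\bibitem{AFFHM} M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia. Extension complexity of stable set polytopes of bipartite graphs. In \emph{Proc. WG}, 2017. arXiv:1702.08741.

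\bibitem{AF} M.~Aprile and S.~Fiorini. Regular matroids have polynomial extension complexity. \emph{Math. Oper. Res.}, 47, 2022.

\bibitem{ADKF} V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11, 1970.

\bibitem{BFS} L.~Babai, P.~Frankl, and J.~Simon. Complexity classes in communication complexity theory. In \emph{Proc. FOCS}, 1986.

\bibitem{BW} N.~Bansal and R.~Williams. Regularity lemmas and combinatorial algorithms. \emph{Theory Comput.}, 8, 2012.

\bibitem{BF} A.~Beimel and O.~Farr\`as. The share size of secret-sharing schemes for almost all access structures and graphs. In \emph{Proc. TCC}, 2020.

\bibitem{Brualdi} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1, 1969.

\bibitem{Chan} T.~M. Chan. Speeding up the Four Russians algorithm by about one more logarithmic factor. In \emph{Proc. SODA}, 2015.

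\bibitem{CES} F.~R.~K. Chung, P.~Erd\H{o}s, and J.~Spencer. On the decomposition of graphs into complete bipartite subgraphs. In \emph{Studies in Pure Mathematics}. Birkh\"auser, 1983.

\bibitem{Edmonds} J.~Edmonds. Matroids and the greedy algorithm. \emph{Math. Program.}, 1, 1971.

\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Math. Program.}, 153, 2015.

\bibitem{FKPT} S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.}, 313, 2013.

\bibitem{KPT} V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Symmetry matters for sizes of extended formulations. \emph{SIAM J. Discrete Math.}, 26, 2012.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.

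\bibitem{Martin} R.~K. Martin. Using separation algorithms to generate mixed integer model reformulations. \emph{Oper. Res. Lett.}, 10, 1991.

\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem{PP} N.~Pelleriti and S.~Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

\bibitem{Pokutta} S.~Pokutta. Facet hitting in matroid base polytopes and pyramids. As reported in \cite{Aprile26}.

\bibitem{Rothvoss} T.~Rothvo{\ss}. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.}, 142, 2013.

\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tuza} Z.~Tuza. Covering of graphs by complete bipartite subgraphs; complexity of 0--1 matrices. \emph{Combinatorica}, 4, 1984.

\bibitem{Wong} R.~T. Wong. Integer programming formulations of the traveling salesman problem. In \emph{Proc. IEEE International Conference on Circuits and Computers}, 1980.

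\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}
\end{document}
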